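# A Dimension-Free Hoffman's Lemma for Distributionally Robust Optimization With Gaussian Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation error bounds for moment problems do not control how far probability mass must travel, and they are uninformative for large residuals. We prove a bound for Gaussian moment conditions that overcomes both limitations. Suppose that the Hermite moments of orders $1,\dots,D$ of a distribution on $\mathbb R^k$ have Euclidean norm at most $K$, where $D$ exceeds a fixed polynomial in $d$ and $\log(1+K^2)$. Then a random displacement of length at most $\sqrt{2\log(1+K^2)}+C\sqrt d$ makes all moments up to order $d$ exactly Gaussian. The fraction of mass moved is at most $C^d$ times the residual of order $d$. The constant $C$ is absolute, and no density is assumed. In the quadratic Wasserstein metric, $C\sqrt d$ can be replaced by any $\delta>0$ if $D$ is also polynomially large in $1/\delta$. This gives a form of Talagrand's transportation inequality that involves only finitely many moments. The leading constant is optimal, and for even $d\ge4$ no dimension-free bound holds with $D\le 2d-3$. We deduce one-sided, dimension-free stability estimates for distributionally robust problems with Lipschitz losses.

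**Key words.** Distributionally robust optimization, moment conditions, Hoffman's lemma, Wasserstein metric, transportation inequality, quantitative stability analysis

## 1 Introduction

We study how errors in high-order moment information affect the distributionally robust optimization (DRO) problem

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[f\big(x,\mu(x)+\Sigma(x)^{1/2}\xi\big)\big]. \tag{1.1}$$

The decision $x$ determines a nominal Gaussian law with mean $\mu(x)$ and covariance $\Sigma(x)$. The ambiguity set $\mathcal P$ describes how the standardized vector $\xi\in\mathbb R^k$ may differ from the standard Gaussian measure $\gamma$.

Let $h_D$ be the vector of orthonormal Hermite polynomials of total degrees $1,\dots,D$. For a probability measure $Q$ with finite moments of order $D$, put

$$m_D(Q):=\mathbb E_Q[h_D(\xi)],\qquad \chi_D(Q):=|m_D(Q)|,$$

where $|\cdot|$ is the Euclidean norm. The basic ambiguity sets are

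$$\mathcal P_d(u):=\{P:m_d(P)=u\},\qquad \mathcal Q_D(K):=\{Q:\chi_D(Q)\le K\}. \tag{1.2}$$

Thus $\mathcal P_d(0)$ consists of the distributions with Gaussian moments up to order $d$, while $\mathcal Q_D(K)$ allows errors through a second order cone constraint.

Stability analysis for such models rests on a Hoffman's lemma, which bounds the distance to the ambiguity set in terms of the residual of the moment system. Sun and Xu [21] proved one in total variation. Zhang, Xu and Zhang [24], whose work is our starting point, treated decision-dependent cone constraints under a Slater type condition. Wasserstein versions for compact supports appear in [14], and total variation bounds on the discrete cube appear in [1, 19].

These estimates correspond to mixing $Q$ with a correcting distribution. In the Gaussian setting, this typically moves mass over a distance of order $\sqrt k$. For $d=2$ one can do much better. If $Q$ has mean $\mu$ and covariance $\Sigma$, its quadratic Wasserstein distance to $\mathcal P_2(0)$ is given by Gelbrich's expression $(|\mu|^2+|\Sigma^{1/2}-I|^2)^{1/2}$ [7], which has no dimensional factor. That argument uses affine maps, which cannot correct higher moments in general.

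We obtain dimension-free bounds at every order. Write $T=\log(1+K^2)$ and let $Q\in\mathcal Q_D(K)$. Theorems 3.1 and 3.2 show that, with an absolute constant $C$ and any $\delta\in(0,1]$,

$$\mathbb W_\infty(Q,\mathcal P_d(0))\le\sqrt{2T}+C\sqrt d\qquad\text{if } D\ge(2+d+T)^C, \tag{1.3}$$

$$\mathbb W_2(Q,\mathcal P_d(0))\le\sqrt{2T}+\delta\qquad\text{if } D\ge\big((2+d+T)/\delta\big)^C. \tag{1.4}$$

Theorem 3.1 also bounds the amount of mass moved linearly in the residual. The use of moments above order $d$ cannot be avoided in general (Proposition 3.1). We do not optimize the exponent $C$, and we treat only Gaussian nominal laws.

Estimate (1.4) should be compared with Talagrand's inequality [22], which gives

$$\mathbb W_2(Q,\gamma)^2\le2\,\mathrm{KL}(Q\|\gamma)\le2\log\big(1+\chi^2(Q\|\gamma)\big).$$

The truncated quantity $\chi_D(Q)^2$ cannot simply replace $\chi^2(Q\|\gamma)$ there, because it vanishes for some finitely supported measures. Our result is that the replacement is valid, up to $\delta$, once the target $\gamma$ is replaced by its moment ambiguity set.

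The quantity $\chi_D$ is known in statistics as the low-degree advantage [12]. Hsieh et al. [9] derive consequences of a small advantage for symmetric statistics of noisy data. Kane [11] and the recent paper [17] show that exact moment matching approximately determines the probabilities of polynomial inequalities. These results compare the laws of statistics, whereas here we must move $Q$ itself and satisfy all the moment equations exactly. From that literature we borrow the device of weighting all derivatives of a polynomial, as in [18].

Section 2 proves the main technical estimate, a pointwise error bound for one polynomial inequality. Section 3 derives the Hoffman's lemma and discusses its sharpness. Sections 4 and 5 treat optimal values and applications. An approximation lemma is proved in the appendix.

We use the following notation. For tensors, $|\cdot|$ is the Frobenius norm, and $\|F\|_s=(\mathbb E_\gamma|F|^s)^{1/s}$. The measure $\gamma$ conditioned on $B$ is $\gamma_B$. The distance $\mathbb W_s(Q,P)$ is the least $L^s$ norm of $\xi-\xi'$ over couplings of $Q$ and $P$, and the distance to a set is the infimum over its elements. The letters $C,c$ denote positive absolute constants. For $\Lambda\ge2$, $\mathrm{poly}(\Lambda)$ denotes a number bounded by $\Lambda^C$.

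For a scalar or vector polynomial $F$ of degree at most $n$, we use the standard estimates [10]

$$\|F\|_s\le(s-1)^{n/2}\|F\|_2\quad(s\ge2),\qquad \|\nabla^jF\|_2\le n^{j/2}\|F\|_2. \tag{1.5}$$

The Cauchy–Schwarz inequality for Hermite coefficients gives

$$\mathbb E_Q[q]\le(1+\chi_D(Q)^2)^{1/2}\|q\|_2\qquad(\deg q\le D). \tag{1.6}$$

## 2 An error bound for polynomial inequalities

Our only information on $Q$ is (1.6). We therefore construct displacements that work for most Gaussian points, and then bound their failure set by a polynomial inequality valid at *every* point.

### 2.1 Taylor norms

For a smooth map $F$ from $\mathbb R^k$ to a Euclidean space, define

$$[F]_{z,r}:=\sum_{j\ge0}\frac{r^j}{j!}|\nabla^jF(z)|,\qquad [F]^\circ_{z,r}:=[F]_{z,r}-|F(z)|.$$

We omit the subscripts when they agree. The following rules will be used.

- **(T1)** $[F]^\circ_{z,\lambda r}\le\lambda[F]^\circ_{z,r}$ for $0\le\lambda\le1$.
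- **(T2)** $[\langle F,G\rangle]\le[F][G]$ and $[\langle F,G\rangle]^\circ\le[F][G]-|F||G|$.
- **(T3)** For scalar $F$, $\ [\phi\circ F]^\circ\le\sum_{j\ge1}|\phi^{(j)}(F(z))|\,([F]^\circ)^j/j!$.
- **(T4)** Let $V:\mathbb R^k\to\mathbb R^k$ and $r'=r+[V]^\circ_{z,r}+|z+V(z)-y|$. If $y=z+V(z)$, or if $F$ is a polynomial and $y$ is arbitrary, then
$$[F\circ(\mathrm{id}+V)-F(y)]_{z,r}\le[F]^\circ_{y,r'}.$$

They follow by multiplying and composing formal Taylor series, since symmetrization does not increase the Frobenius norm. In (T4), each term has the form $F_j\circ(A_1\otimes\dots\otimes A_j)$, where $F_j=\nabla^jF(y)/j!$. Each $A_i$ is the identity, the vector $z+V(z)-y$, or a Taylor coefficient of $V$ of positive order. The Frobenius norm of the term is at most $|F_j|\prod_i\|A_i\|_{\rm op}$, so the identity contributes no dimensional factor.

**Definition 2.1** For $\Lambda\ge2$, a smooth map $F$ is *$\Lambda$-regular* if $[F]_{z,1/\Lambda}\le\Lambda$ for all $z$.

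Let $U_\tau g(z)=\mathbb E[g(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,\zeta)]$, with $\zeta\sim\gamma$, be the Ornstein–Uhlenbeck semigroup. If $|g|\le M$, differentiation of the Gaussian kernel and Bessel's inequality give $|\nabla^jU_\tau g|\le M\sqrt{j!}\,(2\tau)^{-j/2}$. Hence

$$[U_\tau g]_{z,\sqrt\tau/2}\le2M\qquad\text{for all }z. \tag{2.1}$$

**Lemma 2.1 (Polynomial approximation)** *Let $F$ be $\Lambda$-regular.*

*(i) There is a polynomial map $\tilde F$ of degree $\mathrm{poly}(\Lambda)$ with $\|\tilde F\|_2\le\Lambda$ and*
$$\int[F-\tilde F]_{z,1/(8\Lambda)}\,d\gamma(z)\le e^{-\Lambda}.$$

*(ii) If $F$ is scalar, there is a polynomial $\tilde F$ of degree $\mathrm{poly}(\Lambda)$ with $\|F-\tilde F\|_{16}\le e^{-\Lambda}$.*

The proof is in the appendix.

### 2.2 Regular transport between sets

The next lemma shows that Gaussian concentration can be realized by a regular map, however irregular the sets are.

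**Lemma 2.2 (Regular transport)** *Let $t,a\ge1$ and $0<\varepsilon\le1$. Let $B$ be Borel with $\gamma(B)\ge e^{-t}$, and let $A$ be compact with $\gamma(A)\ge e^{-a}$. Put $R_0=\sqrt{2t}+\sqrt{2a}$. There is a $\mathrm{poly}((t+a)/\varepsilon)$-regular map $V:\mathbb R^k\to\mathbb R^k$ such that*

$$\gamma_B\{z:\ |V(z)|\le R_0+2,\ \ \mathrm{dist}(z+V(z),A)\le\varepsilon\}\ge\frac1{2R_0+2}. \tag{2.2}$$

**Proof.** We transport $\gamma_B$ to $\gamma$ and then $\gamma$ to $\gamma_A$, and smooth both displacements. Let $\pi_M$ be the projection onto the ball of radius $M$, and put $\varepsilon'=\varepsilon/(4R_0+4)$.

*Step 1: from $\gamma$ to $\gamma_A$.* By Brenier's theorem [2], the gradient of a convex function $\varphi$ maps $\gamma$ to $\gamma_A$. Since $A$ is bounded, $\varphi$ is Lipschitz. Put $V_*=\nabla\varphi-\mathrm{id}$. The distributional Hessian of $\varphi$ is the sum of its Alexandrov Hessian $\nabla^2\varphi\,dz$ and a singular positive semidefinite matrix measure. Let $\omega$ be the trace of the singular part, weighted by the Gaussian density.

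The Monge–Ampère equation holds almost everywhere [15, Theorem 4.4]. Here it reads

$$\log\frac1{\gamma(A)}=\tfrac12|V_*(z)|^2+\langle z,V_*(z)\rangle-\log\det\nabla^2\varphi(z).$$

We integrate by parts as in Cordero-Erausquin [3], keeping the remainder. With $\lambda_i$ the eigenvalues of $\nabla^2\varphi$, this gives

$$a\ge\tfrac12\|V_*\|_2^2+\mathbb E_\gamma\sum_i(\lambda_i-1-\log\lambda_i)+\omega(\mathbb R^k). \tag{2.3}$$

Let $\varrho=|\nabla^2\varphi-I|$. Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2+2|\lambda-1|)$, the sum in (2.3) is at least $\varrho^2/(2+2\varrho)\ge(\varrho-1)/2$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Therefore $\|V_*\|_2^2\le2a$, and the variation measure $|DV_*|$, weighted by the Gaussian density, has mass at most $1+2a$.

For a smooth map $F$ and independent $\zeta,\zeta'\sim\gamma$, differentiation along a rotation gives, as in [20],

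$$\mathbb E|F(\zeta\cos\alpha+\zeta'\sin\alpha)-F(\zeta)|\le\alpha\,\mathbb E_\gamma|\nabla F|.$$

Apply this to mollifications of $V_*$ and pass to the limit. This is legitimate because $V_*$ and the measure $|DV_*|$ have polynomial growth. If $\cos\alpha=e^{-\tau}$ with $0<\alpha<\pi/2$, then $\alpha\le\sqrt{2\tau}$. Consequently $V_1:=U_\tau(\pi_MV_*)$ satisfies

$$\|V_1-V_*\|_1\le\sqrt{2\tau}\,(1+2a)+2a/M.$$

Choose $M$ and $1/\tau$ polynomially large so that the right side is at most $\varepsilon'$. By (2.1), $V_1$ is $\Lambda_1$-regular with $\Lambda_1=\mathrm{poly}((t+a)/\varepsilon)$. In particular, it is $\Lambda_1^2$-Lipschitz.

*Step 2: from $\gamma_B$ to $\gamma$.* Let $\xi\sim\gamma_B$, let $b$ be an independent Brownian bridge, and put $\xi_s=s\xi+b_s$. For $s<1$ define

$$\theta_s(z)=\nabla\log\mathrm{Prob}(z+\sqrt{1-s}\,\zeta'\in B),\qquad\Theta_s=\theta_s(\xi_s).$$

We use three standard properties of this process, the Föllmer process [6, 13]:

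- $\xi_s-\int_0^s\Theta_r\,dr$ is a standard Brownian motion;
- $(\Theta_s)_{s<1}$ is a martingale;
- the nondecreasing function $n(s)=\mathbb E|\Theta_s|^2$ satisfies $\int_0^1n(s)\,ds=2\log(1/\gamma(B))\le2t$.

Thus $\zeta:=\xi-\int_0^1\Theta_s\,ds$ has law $\gamma$, and $\mathbb E|\zeta-\xi|\le\sqrt{2t}$.

Take new parameters $M,\tau$ and write $s'=e^{-2\tau}s$. Define

$$g_s(z)=\pi_M\theta_{s'}(\sqrt{s'}z),\qquad V_b(z)=\int_0^1(U_\tau g_s)\big(\sqrt s\,z+b_s/\sqrt s\big)\,ds.$$

By (2.1), $[V_b]_{z,\sqrt\tau/2}\le2M$ for every path $b$. Given $\xi_s$, the earlier part of the process is a Brownian bridge. Hence the integrand at $z=\xi$ equals $\mathbb E[\pi_M\Theta_{s'}\mid\xi_s]$. Jensen's inequality and the martingale property yield

$$\mathbb E\Big|V_b(\xi)-\int_0^1\Theta_s\,ds\Big|\le\frac{2t}M+\int_0^1\sqrt{n(s)-n(s')}\,ds. \tag{2.4}$$

Put $\sigma=(1-e^{-2\tau})^{1/2}$. The part of the last integral over $[1-\sigma,1]$ is at most $\sqrt{2t\sigma}$. The remaining part has the same bound, because

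$$\int_0^{1-\sigma}(n(s)-n(s'))\,ds\le\int_{(1-\sigma^2)(1-\sigma)}^{1-\sigma}n(s)\,ds\le\sigma^2n(1-\sigma)\le2t\sigma.$$

We can therefore choose $M$ and $1/\tau$ polynomially large so that (2.4) is at most $\varepsilon'/(1+\Lambda_1^2)$.

*Step 3: composition.* Set $V=-V_b+V_1\circ(\mathrm{id}-V_b)$. If $V_b$ and $V_1$ are $\Lambda$-regular, then (T1) and (T4) show that $V$ is $2\Lambda^3$-regular. The point $\eta=\zeta+V_*(\zeta)$ lies in $A$ almost surely, and

$$\mathbb E|\eta-\xi|\le R_0,\qquad\mathbb E|\xi+V(\xi)-\eta|\le2\varepsilon'.$$

By Markov's inequality, the events $|\eta-\xi|\le R_0+1$ and $|\xi+V(\xi)-\eta|\le\varepsilon$ occur together with probability at least $1/(2R_0+2)$. They imply the event in (2.2). Since $b$ and $\xi$ are independent, some fixed path $b$ gives the conclusion. ■

### 2.3 A polynomial certificate

We next bound the set on which each of several candidate maps fails.

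**Lemma 2.3** *Let $\Lambda\ge2$. Let $\Phi_1,\dots,\Phi_M$, with $M\le\Lambda$, be vector polynomials of degree at most $\Lambda$ with $\|\Phi_i\|_2\le e^\Lambda$. Put*

$$\Gamma=\{z:[\Phi_i]_{z,1/\Lambda}>1-1/\Lambda\ \text{ for all }i\}.$$

*There is a polynomial $\psi$ of degree $\mathrm{poly}(\Lambda)$ such that*

*(a) $\psi(z)\ge1$ whenever $|\Phi_i(z)|\ge1$ for all $i$;*

*(b) $|\psi|\le2\cdot\mathbf 1_\Gamma+E$ for a function $E\ge0$ with $\|E\|_6\le2e^{-\Lambda}$.*

**Proof.** Let $\rho=\Lambda^{-2}$, and define

$$J_i=(\rho^j\nabla^j\Phi_i)_{0\le j\le\Lambda},\qquad H_i=|J_i|^2-1.$$

Since $j!\le\Lambda^j$ for $j\le\Lambda$, we have $|\Phi_i(z)|\le|J_i(z)|\le[\Phi_i]_{z,1/\Lambda}$. Thus all $H_i$ are nonnegative at the points in (a), while outside $\Gamma$ some $H_i$ is at most $-1/\Lambda$.

Put $\beta=\Lambda^4$ and

$$Z=\sum_ie^{-\beta H_i},\qquad S=1-\sum_iH_ie^{-\beta H_i}.$$

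The inequality $ye^y\ge e^y-1$ gives $S\ge\frac12+Z/\beta$. Hence $0<1/S\le2$ everywhere, and $1/S\le\beta e^{-\beta/\Lambda}\le e^{-\Lambda}$ outside $\Gamma$. The functions $g_i=e^{-\beta H_i/2}S^{-1/2}$ satisfy

$$1+\sum_iH_ig_i^2=1/S. \tag{2.5}$$

We claim that each $g_i$ is $\mathrm{poly}(\Lambda)$-regular. By construction, $|\nabla^jJ_i|\le\rho^{-j}|J_i|$. Set $\sigma=1/(8\beta^2)$ and choose $r$ with $e^{2r/\rho}-1=\sigma$, so that $1/r=\mathrm{poly}(\Lambda)$. All Taylor norms below have radius $r$. By (T2),

$$\delta_i:=[H_i]^\circ\le\sigma(1+H_i).$$

By (T2) and (T3),

$$[H_ie^{-\beta H_i}]^\circ\le\delta_i(1+\beta|H_i|)\,e^{-\beta H_i+\beta\delta_i}.$$

If $-1\le H_i\le0$, the right side is at most $4\beta\sigma e^{-\beta H_i}$. If $H_i>0$, it is at most $2\sigma(1+\beta H_i)^2e^{-\beta H_i/2}\le8\sigma$. Therefore

$$[S]^\circ\le4\beta\sigma Z+8M\sigma\le4\beta^2\sigma S=S/2.$$

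Rule (T3) now gives $[S^{-1/2}]\le\sqrt2\,S^{-1/2}$ and

$$[e^{-\beta H_i/2}]\le2\max(1,e^{-\beta H_i/2})\le2\sqrt{\beta S}.$$

Thus $[g_i]\le3\sqrt\beta$ at every point, which proves the claim.

By (1.5), $\|H_i\|_{24}\le e^{C\Lambda}$. Apply Lemma 2.1(ii), with a sufficiently large parameter $\mathrm{poly}(\Lambda)$, to obtain polynomials $\tilde g_i$ with

$$\sum_i\|H_i\|_{24}\,\|\tilde g_i-g_i\|_{16}\,\|\tilde g_i+g_i\|_{16}\le e^{-\Lambda}.$$

The polynomial $\psi=1+\sum_iH_i\tilde g_i^2$ satisfies (a). Hölder's inequality and (2.5) give $\|\psi-1/S\|_6\le e^{-\Lambda}$, which proves (b). ■

### 2.4 The error bound

From now on, let

$$\epsilon_d:=3^{-d}/64.$$

**Proposition 2.1 (Pointwise error bound)** *Let $p$ be a polynomial of degree at most $d$ with $\mathbb E_\gamma p=0$ and $\|p\|_2=1$. Let $t\ge\max(d,2)$ and $R=\sqrt{2t}+8\sqrt d$. There are a Borel map $\Delta$ with $|\Delta|\le R$ and a polynomial $q$ of degree $\mathrm{poly}(t)$ such that*

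$$p(z+\Delta(z))\le-4\epsilon_d+q(z)\quad\text{for all }z\in\mathbb R^k, \tag{2.6}$$

$$\|q\|_2\le(Ct/d)^d\,e^{-t/2}. \tag{2.7}$$

**Proof.** *Step 1: a set on which $p$ is robustly negative.* Hölder's inequality and (1.5) give $\|p\|_1\ge\|p\|_4^{-2}\ge3^{-d}$.

For a vector polynomial $F$ of degree at most $d$, we have $\|\nabla F\|_1\le2d\|F\|_1$ by the following rotation argument (cf. [4]). The function $\alpha\mapsto F(\zeta\cos\alpha+\zeta'\sin\alpha)$ is a trigonometric polynomial of degree at most $d$. The Riesz interpolation formula expresses its derivative at zero as a combination of its values, with coefficients of total absolute value $d$. Hence $\mathbb E|\nabla F(\zeta)\zeta'|\le d\|F\|_1$. Moreover, $\mathbb E|G\zeta'|\ge|G|/\sqrt3$ for every matrix $G$, because $\mathbb E|G\zeta'|^4\le3|G|^4$.

Iterating this inequality gives

$$\int[p]^\circ_{y,1/(20d)}\,d\gamma(y)\le(e^{1/10}-1)\|p\|_1\le\|p\|_1/8.$$

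Consider the closed set

$$A_0=\Big\{y:\ -\frac1{8\epsilon_d}\le p(y)\le-8\epsilon_d,\quad[p]^\circ_{y,1/(20d)}\le|p(y)|\Big\}.$$

The integral of $|p|$ over $\{p<0\}$ is $\|p\|_1/2$. Each of the three restrictions defining $A_0$ removes at most $\|p\|_1/8$ from this integral. Thus $\int_{A_0}|p|\,d\gamma\ge3^{-d}/8$, and $\gamma(A_0)\ge9^{-d}/64$ by Cauchy–Schwarz. Fix a compact set $A\subset A_0$ with $\gamma(A)\ge e^{-7d}$.

*Step 2: one candidate displacement.* Let $B$ be Borel with $\gamma(B)\ge e^{-t}$. Apply Lemma 2.2 with $a=7d$ and $\varepsilon=1/(700dR)$, noting that $R\ge R_0+4$. We obtain a $\Lambda$-regular map $V$, where $\Lambda=\mathrm{poly}(t)$ does not depend on $B$. Enlarge $\Lambda$ so that $e^{-\Lambda}/\varepsilon\le e^{-t}/(4R)$, and take $\tilde V$ from Lemma 2.1(i).

By (2.2) and Markov's inequality, on a subset of $B$ of measure at least $\gamma(B)/(4R)$ we have

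$$|V(z)|\le R-2,\qquad\mathrm{dist}(z+V(z),A)\le\varepsilon,\qquad[V-\tilde V]_{z,1/(8\Lambda)}\le\varepsilon.$$

Put $r=\varepsilon/(8\Lambda^2)$, so that $[V]^\circ_{z,r}\le\varepsilon$. At each such $z$ we have $[\tilde V]_{z,r}\le R-1$, and some $y\in A$ satisfies

$$r+[\tilde V]^\circ_{z,r}+|z+\tilde V(z)-y|\le4\varepsilon.$$

Rules (T4) and (T1) then give

$$[p\circ(\mathrm{id}+\tilde V)-p(y)]_{z,r}\le80d\varepsilon\,|p(y)|.$$

One of at most $Cd/\varepsilon$ numbers $\alpha=8\epsilon_d(1+\varepsilon)^j$, $j\ge0$, satisfies $\alpha\le|p(y)|\le(1+\varepsilon)\alpha$. For this $\alpha$, the vector polynomial

$$\Phi=\Big(\frac{\tilde V}R,\ \ 2+\frac2\alpha\,p\circ(\mathrm{id}+\tilde V)\Big)$$

satisfies

$$[\Phi]_{z,r}\le1-\frac1R+322d\varepsilon\le1-\frac1{2R}. \tag{2.8}$$

By the pigeonhole principle, a single $\alpha$ makes (2.8) hold on a fraction $1/\mathrm{poly}(t)$ of $B$.

The map $\Phi$ has degree $\mathrm{poly}(t)$. The bound $|p(z+\tilde V)|\le\sum_{j\le d}|\nabla^jp(z)||\tilde V|^j/j!$ and (1.5) show that $\|\Phi\|_2\le e^{\mathrm{poly}(t)}$. At every point of $\mathbb R^k$,

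$$|\Phi(z)|<1\quad\Longrightarrow\quad|\tilde V(z)|<R\ \text{ and }\ p(z+\tilde V(z))<-\alpha/2\le-4\epsilon_d. \tag{2.9}$$

*Step 3: covering.* Start with $B=\mathbb R^k$. While $\gamma(B)\ge e^{-t}$, apply Step 2 and remove from $B$ the points where $[\Phi]_{z,r}\le1-1/(2R)$. The procedure stops after $M=\mathrm{poly}(t)$ rounds and produces pairs $(\tilde V_i,\Phi_i)$.

Apply Lemma 2.3 with a sufficiently large parameter $\Lambda'=\mathrm{poly}(t)$, where $\Lambda'\ge\max(t,1/r,2R)$. Its set $\Gamma$ is contained in the final $B$, so $\gamma(\Gamma)\le e^{-t}$.

Let $\Delta(z)=\tilde V_i(z)$ for the first $i$ with $|\Phi_i(z)|<1$, and let $\Delta(z)=0$ if there is none. Put $q=(1+p^2)\psi^2$. In the first case, (2.6) follows from (2.9) and $q\ge0$. In the second case, $q\ge1+p^2\ge p+4\epsilon_d$, so (2.6) holds again.

Finally, $\|1+p^2\|_s\le(2s)^d$ for $s\ge2$. Lemma 2.3(b) and Hölder's inequality with $s=2t/d$ give

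$$\begin{aligned}\|q\|_2&\le8\|1+p^2\|_s\,\gamma(\Gamma)^{1/2-1/s}+2\|1+p^2\|_6\|E\|_6^2\\&\le8(4t/d)^de^{d/2}e^{-t/2}+8\cdot12^de^{-2t}.\end{aligned}$$

This proves (2.7). ■

## 3 Stability of the ambiguity set

### 3.1 Hoffman's lemma

Proposition 2.1 handles one polynomial at a time. Convexity allows us to solve all the moment equations together.

**Theorem 3.1 (Dimension-free Hoffman's lemma)** *There is an absolute constant $C_0$ with the following property. Let $k,d\ge1$, $K\ge0$ and $T=\log(1+K^2)$. Suppose that $D\ge(2+d+T)^{C_0}$, and put*

$$R=\sqrt{2T}+C_0\sqrt d.$$

*For every $Q\in\mathcal Q_D(K)$ and every $u$ with $|u|\le\epsilon_d$, there are a probability measure $P_1$ and $\lambda\in[0,1]$ such that*

$$\mathbb W_\infty(Q,P_1)\le R,\qquad\lambda\le\frac{|m_d(Q)-u|}{\epsilon_d},\qquad P:=(1-\lambda)Q+\lambda P_1\in\mathcal P_d(u).$$

*In particular,*

$$\mathbb W_\infty(Q,P)\le R,\qquad\mathbb W_1(Q,P)\le\frac R{\epsilon_d}\,|m_d(Q)-u|. \tag{3.1}$$

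**Proof.** Define $t$ by $\sqrt t=\sqrt T+C_1\sqrt d$, where $C_1\ge2$. Then $t\ge\max(d,2)$ and $t-T\ge C_1\sqrt{dt}$. With $y=\sqrt{t/d}\ge1$ and the constant $C$ from (2.7),

$$e^{T/2}(Ct/d)^de^{-t/2}\le\big(Cy^2e^{-C_1y/2}\big)^d\le\epsilon_d$$

for a sufficiently large absolute $C_1$. Choose $C_0$ so that $\sqrt{2t}+8\sqrt d\le R$ and the degree bound in Proposition 2.1 is at most $(2+d+T)^{C_0}$.

Consider the convex set

$$\mathcal M=\{m_d(P'):\mathbb W_\infty(Q,P')\le R\}.$$

For a unit vector $w$, apply Proposition 2.1 to $p=-\langle w,h_d\rangle$. Let $P'$ be the image of $Q$ under $\mathrm{id}+\Delta$. Integrating (2.6) and using (1.6), we obtain

$$\langle w,m_d(P')\rangle\ge4\epsilon_d-e^{T/2}\|q\|_2\ge3\epsilon_d.$$

The support function of $\mathcal M$ is therefore at least $3\epsilon_d$ on the unit sphere. By separation, the closure of $\mathcal M$ contains the ball of radius $3\epsilon_d$ about the origin. A finite-dimensional convex set contains the interior of its closure, so $\mathcal M$ contains the closed ball of radius $2\epsilon_d$.

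Let $\varrho=|m_d(Q)-u|$. If $\varrho=0$, take $P_1=Q$ and $\lambda=0$. Otherwise, choose $P_1$ with $\mathbb W_\infty(Q,P_1)\le R$ and

$$m_d(P_1)=u+\frac{\epsilon_d}\varrho\,(u-m_d(Q)).$$

Then $\lambda=\varrho/(\varrho+\epsilon_d)$ gives $m_d(P)=u$. To obtain (3.1), use the coupling of $Q$ and $P_1$ with probability $\lambda$, and leave the point in place otherwise. ■

### 3.2 A transportation inequality from finitely many moments

Tensorization removes the term $C_0\sqrt d$ in mean square. The idea of passing from concentration to transportation through tensor powers is borrowed from Gozlan [8].

**Theorem 3.2 (Talagrand's inequality for moment ambiguity sets)** *Let $k,d\ge1$, $0<\delta\le1$ and $T=\log(1+K^2)$. If $D\ge((2+d+T)/\delta)^C$ for a sufficiently large absolute $C$, then for every $Q\in\mathcal Q_D(K)$ there is $P\in\mathcal P_d(0)$ with*

$$\mathbb W_2(Q,P)\le\sqrt{2\log(1+K^2)}+\delta.$$

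**Proof.** Let $n=\lceil C_0^2d/\delta^2\rceil$. Hermite polynomials on $(\mathbb R^k)^n$ are products of Hermite polynomials on the factors. Hence

$$1+\chi_D(Q^{\otimes n})^2\le(1+\chi_D(Q)^2)^n\le e^{nT}. \tag{3.2}$$

The hypothesis ensures that $D\ge(2+d+nT)^{C_0}$. By Theorem 3.1, we can couple $(\xi_1,\dots,\xi_n)\sim Q^{\otimes n}$ with a vector $(\xi_1',\dots,\xi_n')$ having Gaussian moments up to order $d$, so that

$$\sum_{i=1}^n|\xi_i-\xi_i'|^2\le\big(\sqrt{2nT}+C_0\sqrt d\big)^2\quad\text{almost surely}.$$

Choose an independent uniform index $I$. Then $\xi_I\sim Q$, the law of $\xi_I'$ belongs to $\mathcal P_d(0)$, and

$$\mathbb E|\xi_I-\xi_I'|^2\le\big(\sqrt{2T}+C_0\sqrt{d/n}\big)^2\le(\sqrt{2T}+\delta)^2.\qquad■$$

### 3.3 Sharpness

**Proposition 3.1** *(i) Let $d\ge3$ and $T=\log(1+K^2)\ge2$. There is a measure $Q$, belonging to $\mathcal Q_D(K)$ for every $D$, such that*

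$$\mathbb W_2(Q,\mathcal P_d(0))\ge\sqrt{2T}-2,\qquad\mathbb W_\infty(Q,\mathcal P_d(0))\ge\sqrt{2T}-2+c\sqrt d.$$

*(ii) For each even $d\ge4$ there is $c_d>0$ such that, in every dimension $k$, some $Q\in\mathcal Q_{2d-3}(1)$ satisfies*

$$\mathbb W_2(Q,\mathcal P_d(0))\ge c_d\,k^{1/4}.$$

**Proof.** Part (i). Let $a=\sqrt{2T}-2$, and let $Q$ be $\gamma$ conditioned on $\{z_1\ge a\}$. Bessel's inequality gives

$$1+\chi_D(Q)^2\le\frac1{\gamma\{z_1\ge a\}}\le\sqrt{2\pi}\,e^{(a+1)^2/2}\le e^T.$$

Comparing means proves the first bound.

Suppose that $P\in\mathcal P_d(0)$ is supported in $\{z_1\ge-b\}$, and let $j$ be the largest odd integer not exceeding $d$. Since $\mathbb E_P\xi_1^j=0$, we have $b\ge0$ and $\mathbb E_P|\xi_1|^j\le2b^j$. Also $\mathbb E_P\xi_1^{j-1}=(j-2)!!$. Hölder's inequality gives $b\ge c\sqrt d$, which proves the second bound.

Part (ii). Let $p$ be the univariate Hermite polynomial of degree $d$ with positive leading coefficient. Let $\nu$ be the Gauss quadrature measure on the $d-1$ zeros of $p'$. It has Gaussian moments up to order $2d-3$, and $p$ does not vanish on its support.

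For small $\varepsilon>0$, the measure $\nu_\varepsilon=(1+\varepsilon p)\nu$ is a probability measure. It satisfies $\chi_{2d-3}(\nu_\varepsilon)=O_d(\varepsilon)$ and $\mathbb E_{\nu_\varepsilon}p=\varepsilon\,\mathbb E_\nu p^2$.

Since $d$ is even, $p''\ge-2L_d$ for some $L_d>0$. Thus $p(y)\ge p(z)-L_d(y-z)^2$ at each node $z$. Every coupling of $\nu_\varepsilon$ with a law having Gaussian moments up to order $d$ therefore has quadratic cost at least $\varepsilon\,\mathbb E_\nu p^2/L_d$.

Take $Q=\nu_\varepsilon^{\otimes k}$ with $\varepsilon=c_d'/\sqrt k$. For small $c_d'$, the first inequality in (3.2) gives $\chi_{2d-3}(Q)\le1$. Summing the cost bound over the coordinates completes the proof. ■

**Remark 3.1** The order $D$ must also grow with $K$. For fixed $D$, the point mass at $a\in\mathbb R$ has $\chi_D=O_D(a^D)$ as $a\to\infty$, whereas its distance from $\mathcal P_d(0)$ is at least $a$.

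## 4 Stability analysis of the optimal values

Besides the sets in (1.2), we consider a matrix moment constraint. With $\bar h_D=(1,h_D)$ and $\kappa\ge1$, let

$$\mathcal S(u,\kappa)=\{P:\ m_d(P)=u,\ \ \mathbb E_P[\bar h_D\bar h_D^{\,\top}]\preceq\kappa I\}.$$

This is a higher-order analogue of the set with prescribed mean and bounded covariance in [24, Section 5.1].

**Assumption 4.1** *For each $x\in X$, the function $f(x,\cdot)$ is Lipschitz with modulus $\ell(x)$, and $L:=\sup_{x\in X}\ell(x)\|\Sigma(x)\|_{\rm op}^{1/2}<\infty$.*

Let $v(x,\mathcal P)$ be the inner supremum in (1.1), and let $\vartheta(\mathcal P)=\inf_{x\in X}v(x,\mathcal P)$.

**Theorem 4.1 (Dimension-free bounds for the optimal values)** *Let Assumption 4.1 hold.*

*(i) If $D$ satisfies the condition of Theorem 3.2, then for all $x\in X$,*

$$v(x,\mathcal P_D(0))\le v(x,\mathcal Q_D(K))\le v(x,\mathcal P_d(0))+L\big(\sqrt{2\log(1+K^2)}+\delta\big).$$

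*(ii) Suppose that $D\ge(2+d+\log\kappa)^{C_0}$ and $|u'|\le\epsilon_d$. Put*

$$R=\sqrt{2\log\kappa}+C_0\sqrt d,\qquad\kappa'=\kappa\Big(1+\frac{e^{2R\sqrt D}}{\epsilon_d}|u-u'|\Big).$$

*Every $Q\in\mathcal S(u,\kappa)$ lies within $\mathbb W_1$ distance $R|u-u'|/\epsilon_d$ of $\mathcal S(u',\kappa')$. Consequently, for all $x\in X$,*

$$v(x,\mathcal S(u,\kappa))\le v(x,\mathcal S(u',\kappa'))+\frac{LR}{\epsilon_d}|u-u'|.$$

*The inequalities in both parts also hold with $\vartheta(\cdot)$ in place of $v(x,\cdot)$.*

**Proof.** The integrand in (1.1) is $L$-Lipschitz in $\xi$. Part (i) follows from Theorem 3.2 and the inclusion $\mathcal P_D(0)\subset\mathcal Q_D(K)$.

For part (ii), the matrix constraint says that $\mathbb E_Q[g^2]\le\kappa\|g\|_2^2$ whenever $\deg g\le D$. In particular, $1+\chi_D(Q)^2\le\kappa$. Take $P_1$, $\lambda$ and $P$ from Theorem 3.1 with target $u'$. Taylor's formula and (1.5) give

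$$(\mathbb E_{P_1}g^2)^{1/2}\le\sum_j\frac{R^j}{j!}\big(\mathbb E_Q|\nabla^jg|^2\big)^{1/2}\le\sqrt\kappa\,e^{R\sqrt D}\|g\|_2.$$

Thus $P\in\mathcal S(u',\kappa')$, and (3.1) gives the distance bound. Taking infima over $x$ proves the assertions for $\vartheta$. ■

These estimates are one-sided. Part (i) lowers the order of the exact moment conditions, while part (ii) keeps both orders and enlarges the matrix bound. We do not claim Hausdorff continuity with a dimension-free modulus at fixed $D$ and $\kappa$.

## 5 Applications

### 5.1 Robust chance constraints

The almost sure bound in Theorem 3.1 also applies to discontinuous losses. Let $F(x)\subset\mathbb R^k$ be a Borel failure region in standardized coordinates, and let $F(x)^R$ be its closed $R$-neighborhood. With $D$ and $R$ as in that theorem, the coupling gives

$$\sup_{Q\in\mathcal Q_D(K)}Q(F(x))\le\sup_{P\in\mathcal P_d(0)}P\big(F(x)^R\big).$$

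Hence a decision that is safe with margin $R$ under exact moments of order $d$ is safe, at the same probability level, under inexact moments of order $D$. The margin depends on neither the dimension nor the shape of the failure region.

### 5.2 Low-degree indistinguishability

Consider a sequence of distributions $Q_n$, in arbitrary dimensions, with $D_n\to\infty$ and $\chi_{D_n}(Q_n)\le K$ for a fixed $K$. This is a standard criterion for hardness of testing against a Gaussian null [12].

For a sufficiently small absolute $c>0$, apply Theorem 3.2 with $d_n=\lfloor D_n^c\rfloor$ and $\delta_n=D_n^{-c}$. For large $n$,

$$\mathbb W_2(Q_n,\mathcal P_{d_n}(0))\le\sqrt{2\log(1+\chi_{D_n}(Q_n)^2)}+D_n^{-c}.$$

A bounded low-degree advantage can therefore be made exactly zero, up to degree $d_n$, by a perturbation of bounded total mean-square length. If the advantage tends to zero, so does that length. For comparison, adding Gaussian noise of fixed variance to each of $k$ coordinates has mean-square length of order $k$.

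## 6 Appendix

Write $F=\sum_nF_n$ for the decomposition into Hermite degrees, and put $S_\omega F=\sum_n\omega^nF_n$ for complex $|\omega|<1$. Then $U_\tau=S_{e^{-\tau}}$. We need the following case of Weissler's theorem [23]: in every dimension,

$$\|S_\omega F\|_{16}\le\|F\|_{16}\qquad\text{if }\ 14\,|1-\omega^2|\le16\,(1-|\omega|^2). \tag{6.1}$$

Our use of this complex domain follows the approach to heat smoothing in [5, 16].

**Proof of Lemma 2.1.** Put $r=1/\Lambda$. Regularity gives $|\nabla^jF|\le\Lambda\,j!\,r^{-j}$, while

$$\|\nabla^jF\|_2^2=\sum_nn(n-1)\cdots(n-j+1)\|F_n\|_2^2.$$

Taking $j=\lfloor r\sqrt n/4\rfloor\le n/2$, we obtain

$$\|F_n\|_2\le\Lambda(\sqrt2/4)^j\le e\Lambda\,e^{-r\sqrt n/4}. \tag{6.2}$$

Part (i). Let $\tilde F=\sum_{n\le N}F_n$, so that $\|\tilde F\|_2\le\Lambda$. By (1.5) and (6.2),

$$\int[F-\tilde F]_{z,r/8}\,d\gamma(z)\le\sum_{n>N}e^{r\sqrt n/8}\|F_n\|_2\le e\Lambda\sum_{n>N}e^{-r\sqrt n/8}.$$

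This is at most $e^{-\Lambda}$ for $N=\lceil C\Lambda^4\rceil$.

Part (ii). For an integer $m\ge1$, let $\tau=2^{-22}r^2/m^2$ and decompose

$$F=(I-U_\tau)^mF+U_\tau G,\qquad G=\sum_{i<m}(I-U_\tau)^iF.$$

Both $G$ and $(I-U_\tau)^mF$ are bounded by $2^m\Lambda$. Since

$$(\tau n)^me^{-r\sqrt n/8}\le(64\tau m^2/r^2)^m=2^{-16m},$$

estimate (6.2) gives $\|(I-U_\tau)^mF\|_2\le C\Lambda^32^{-16m}$. Interpolation with the uniform bound yields

$$\|(I-U_\tau)^mF\|_{16}\le C\Lambda^22^{-m}\le\tfrac12e^{-\Lambda}$$

for $m=\lceil C\Lambda\rceil$ with a sufficiently large constant.

It remains to approximate $U_\tau G$. For complex $|y|<1$, set $w=\frac14\operatorname{artanh}y$ and $\omega(y)=\tanh w$. Then $|\operatorname{Im}w|<\pi/16$ and

$$\frac{1-|\omega|^2}{|1-\omega^2|}=\cos(2\operatorname{Im}w)>\cos(\pi/8)>\frac78.$$

Thus (6.1) applies throughout the unit disc. Expand the $L^2$-valued holomorphic function

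$$S_{\omega(y)}G=\sum_{j\ge0}y^jA_j.$$

Because $\omega(0)=0$ and $\omega$ has real Taylor coefficients, $A_j$ is a real polynomial of degree at most $j$. Cauchy's formula and (6.1) give $\|A_j\|_{16}\le2^m\Lambda$.

Let $y_0\in(0,1)$ solve $\omega(y_0)=e^{-\tau}$. Then $(1-y_0)/(1+y_0)=\tanh(\tau/2)^4$, so $1-y_0\ge(\tau/4)^4$. Hence $\tilde F=\sum_{j\le N}y_0^jA_j$ satisfies

$$\|U_\tau G-\tilde F\|_{16}\le\frac{2^m\Lambda\,y_0^N}{1-y_0}\le\tfrac12e^{-\Lambda}$$

for some $N=\mathrm{poly}(\Lambda)$. Adding the two errors completes the proof. ■
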